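\documentclass[preprint,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\hypersetup{hidelinks}
\biboptions{sort&compress}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\conv}{\operatorname{conv}}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}
\title{Output-Polynomial Computation of the Maximal Robust Positively
Invariant Set with a Lyapunov Certificate or in Fixed Dimension}
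\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This article asks whether the maximal robust positively invariant set of a
linear difference inclusion can be computed exactly in time polynomial in the
size of the rational data and the number $N$ of facets of the set. The matrix
family is finite or polytopic and uniformly exponentially stable, the
constraint and disturbance sets are polytopes, and the minimal invariant set
lies in the interior of the constraints. The classical set iterations are shown
to miss this goal even with complete redundancy removal: for two matrices in
dimension five, an intermediate iterate can have $2^{\Omega(N)}$ facets. Two
algorithms that attain it are then given. The first works in arbitrary
dimension and requires an explicit Lyapunov certificate, such as a common
quadratic Lyapunov function with an invariant level set strictly inside the
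constraints. Every inequality that it accepts defines a facet of the maximal
set, so it stops after at most $N$ updates. The second needs no certificate and
is output-polynomial in each fixed dimension. Neither time bound depends on the
stability margin or on the containment margin.
\end{abstract}

\begin{keyword}
Set invariance \sep linear difference inclusions \sep redundancy removal \sep
output-sensitive algorithms
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

\subsection{Background and Related Work}
The maximal robust positively invariant set $\mc M$ consists of the initial
states from which an uncertain system never violates its constraints. It is a
basic object of constrained control \cite{BlanchiniMiani}. For linear dynamics
and polyhedral constraints, it is computed by propagating the constraints
backward, one time step after another, until nothing new appears. This method
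was developed for deterministic systems in \cite{GilbertTan}, for additive
disturbances in \cite{KolmanovskyGilbert}, for polytopic matrix uncertainty in
\cite{Pluymers}, and for disturbances combined with switching or matrix
uncertainty in \cite{Athanasopoulos,DeyBhasin}.

Wang and Axehill \cite{WangAxehill} recently unified this theory for linear
difference inclusions. They show that the standard, self-restricted, and
incremental iterations produce the same sets $\mc X_k$, and they bound the
index $k^\star$ at which $\mc X_k=\mc M$; see \cite{Ossareh} for such bounds in
the time-invariant case. With $s\geq2$ vertex matrices, the resulting bounds on
the work are exponential in $k^\star$. The answer itself can be far smaller. In
the benchmark of \cite{WangAxehill}, the unreduced representations have $5460$
or $12500$ inequalities, whereas $\mc M$ has $24$ facets. That article ends by
asking for more scalable implementations that use the structure of the
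propagated constraints.

No method can write down a half-space representation in less time than its
length. The natural goal is therefore an \emph{output-polynomial} algorithm,
whose running time is polynomial in the sizes of the input and the output
\cite{JYP}. Redundancy removal does not evidently provide one, because an
inequality that is needed for $\mc X_k$ may become redundant later, after many
further inequalities have been derived from it. A similar difficulty is known
for incremental convex hull algorithms \cite{ABS}.

The dual procedure propagates vertices and discards those in the convex hull of
the others. It underlies the invariant polytope algorithm for the joint
spectral radius \cite{GuglielmiProtasov}, for which \cite{Mejstrik} selects
vertices heuristically by norm estimates. For a finite-horizon version, Wu and
He \cite{WuHe} bound the running time in terms of the vertex counts of all the
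intermediate polytopes. An output-polynomial construction of a different
polytope, arising from greedy dynamics, appears in \cite{Harks}. For systems
with control inputs, even checking invariance of a polytope is coNP-complete
\cite{Villanueva}. To our knowledge, no output-polynomial algorithm for $\mc M$
was known for $s\geq2$, even for undisturbed systems of fixed dimension with a
common quadratic Lyapunov function.

\subsection{Scope and Main Contributions}
We consider finite or polytopic matrix families with polytopic constraint and
disturbance sets. Throughout, we impose the finite-determination condition of
\cite{WangAxehill}: the family is uniformly exponentially stable, and the
minimal invariant set lies in the interior of the constraints. Let $m$ be the
number of state constraints and $N$ the number of facets of $\mc M$. Running
times refer to rational data.

The first contribution is a lower bound (Theorem~\ref{thm:lower}). For each
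$k\geq1$, there is an undisturbed system in $\R^5$, with two Euclidean
contractions and data of size $O(\log (k+1))$, for which $N\leq64k+74$ while
$\mc X_k$ has at least $2^k$ facets. Hence no half-space implementation of the
three iterations is output-polynomial.

The second contribution is a way to recognize facets of $\mc M$ before $\mc M$
is known (Theorem~\ref{thm:facet}). It requires a convex Lyapunov function
whose zero set lies strictly inside the constraints. Among the new facets
created by a predecessor step, the one on which this function attains the
smallest value always yields a facet of $\mc M$. The resulting algorithm makes
at most $N$ updates and never holds more than $m+sN$ inequalities. For explicit
quadratic or polyhedral certificates, it is output-polynomial with the
dimension as part of the input (Theorem~\ref{thm:nearest}). The ordering
principle is that of Dijkstra's algorithm \cite{Dijkstra}, and the proof uses a
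segment from an interior point, as does Clarkson's redundancy test
\cite{Clarkson}.

The third contribution removes the certificate when the dimension is fixed
(Theorem~\ref{thm:fixed}). The algorithm searches the tree of trajectories and
merges states that are close relative to their distance from the boundary of
the safe set. It draws on state trimming in dynamic programming
\cite{Woeginger}, on nets of Macbeath regions \cite{AbdelkaderMount}, and on
polynomial approximation of norms \cite{Barvinok}, but its output is exact.

The general case in which the dimension varies and no certificate is supplied
remains open. Corollary~\ref{cor:undisturbed} settles it for undisturbed
systems with a bounded number of matrices and joint spectral radius bounded
away from one.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:lower} gives the
lower bound, Section~\ref{sec:nearest} the algorithm based on a certificate,
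and Section~\ref{sec:fixed} the algorithm for fixed dimension.
Section~\ref{sec:conclusion} concludes. The longer proofs are collected in the
Appendix.

\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\subsection{Notation and Preliminaries}
We write $\conv(\mc S)$, $\inte(\mc S)$, and $\partial\mc S$ for the convex
hull, interior, and boundary of $\mc S\subseteq\R^n$, and
$\operatorname{h}(\mc S,a):=\sup_{x\in\mc S}a^\top x$ for its support function.
A sublevel set $\{x:V(x)\leq t\}$ is abbreviated to $\{V\leq t\}$. The
inequality $a^\top x\leq b$ is identified with the affine function
$g(x)=b-a^\top x$. A finite set $G$ of such functions defines
\[
    \mc P(G):=\{x\in\R^n: g(x)\geq0\text{ for all }g\in G\},
    \qquad \mc P(\emptyset)=\R^n.
\]
If $\mc P(G)$ has nonempty interior, then $\operatorname{reduce}(G)$ denotes a
subset of $G$ with exactly one member for each facet. It is obtained by
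deleting redundant members one at a time, using $|G|$ linear programs.

The \emph{size} of a rational object is the length of its binary encoding.
Linear programs and convex quadratic programs with rational data can be solved
exactly in time polynomial in their size \cite{GLS,KTK}.

\subsection{Linear Difference Inclusion}
Consider the constrained inclusion
\begin{equation}
\label{eq:ldi}
    x^+\in\mc F(x):=\{A_ix+w: 1\leq i\leq s,\ w\in\mc W\},
    \qquad x\in\mc X=\mc P(G_0),
\end{equation}
where $\mc W,\mc X\subseteq\R^n$ are nonempty polytopes given by inequalities,
and $G_0$ consists of $m$ nonconstant affine functions. A set $\mc S$ is robust
positively invariant, or simply \emph{invariant}, if
$\mc F(\mc S)\subseteq\mc S\subseteq\mc X$. Equivalently,
$\mc S\subseteq\mc F^{-1}(\mc S)$, where
$\mc F^{-1}(\mc S):=\{x\in\mc X:\mc F(x)\subseteq\mc S\}$. The three iterations
of \cite{WangAxehill} all generate
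\[
    \mc X_0:=\mc X,\qquad \mc X_{k+1}:=\mc F^{-1}(\mc X_k),
\]
and the largest invariant set satisfies
$\mc M=\mc F^{-1}(\mc M)=\bigcap_k\mc X_k$
\cite[Theorem~1, Proposition~1, Corollary~5]{WangAxehill}. Replacing the matrix
family by its convex hull changes none of these sets
\cite[Corollary~8]{WangAxehill}, so polytopic families are covered as well.

For $g(x)=b-a^\top x$, put
\[
    (T_ig)(x):=\min_{w\in\mc W}g(A_ix+w)
    =b-\operatorname{h}(\mc W,a)-a^\top A_ix .
\]
Then
\begin{equation}
\label{eq:pre}
    \mc F^{-1}(\mc P(G))=\mc P(G_0\cup T_1G\cup\dots\cup T_sG).
\end{equation}
We call $T_{i_1}\cdots T_{i_j}g$, with $g\in G_0$, a \emph{propagated
constraint of depth $j$}. Those of depth at most $k$ define $\mc X_k$.

The matrix family is uniformly exponentially stable if there are $c\geq1$ and
$\rho\in[0,1)$ such that $\|\Psi\|\leq c\rho^k$ for every product $\Psi$ of $k$
of the matrices. In that case there is a least nonempty closed set $\mc R$ with
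$\mc F(\mc R)\subseteq\mc R$, and it is compact
\cite[Proposition~2]{WangAxehill}.

\begin{assumption}
\label{ass:main}
The matrix family is uniformly exponentially stable, and
$\mc R\subseteq\inte(\mc X)$.
\end{assumption}

Under Assumption~\ref{ass:main}, $\mc M=\mc X_k$ for some $k$
\cite[Theorem~5]{WangAxehill}. The least such $k$ is the determination index
$k^\star$. A trajectory that starts within distance $\varepsilon/c$ of $\mc R$
stays within distance $\varepsilon$ of $\mc R$, so
$\mc R\subseteq\inte(\mc M)$. Thus $\mc M$ is a polytope with nonempty
interior. Its number of facets is denoted by $N$.

\subsection{Output-Polynomial Computation}
For rational data, let $L$ be the size of the input. A propagated constraint of
depth $j$ is the composition of a member of $G_0$ with $j$ maps
$x\mapsto A_ix+w$, where each $w$ is a vertex of $\mc W$. Its size is therefore
polynomial in $L+j$.

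\begin{definition}
An algorithm is \emph{output-polynomial} on a class of instances if, on each of
them, it returns an irredundant half-space representation of $\mc M$ within a
number of bit operations bounded by a fixed polynomial in $L+N$. The algorithm
is not given $N$.
\end{definition}

\section{Facet Growth in the Set Iterations}
\label{sec:lower}
The following example consists of a lightly damped oscillator and a fast
switched subsystem, coupled only through one constraint. For $k\geq1$, let
$\epsilon:=1/(10(k+1))$ and
\[
    C:=\frac1{1+\epsilon^2}
    \begin{bmatrix}1&-\epsilon\\ \epsilon&1\end{bmatrix},
    \qquad
    E_b:=\frac18\begin{bmatrix}4&0&0\\2b&2&0\\b&2b&1\end{bmatrix},
    \quad b\in\{0,1\}.
\]
Define
\begin{equation}
\label{eq:example}
\begin{gathered}
    A_1:=\operatorname{diag}(C,E_0)^\top,\qquad
    A_2:=\operatorname{diag}(C,E_1)^\top,\qquad \mc W:=\{0\},\\
    \mc X:=\{x\in\R^5:\|x\|_\infty\leq1,\ 6x_1+6x_2+x_3\leq10\}.
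\end{gathered}
\end{equation}

\begin{theorem}
\label{thm:lower}
The system~\eqref{eq:example} has $\|A_1\|_2,\|A_2\|_2<1$, satisfies
Assumption~\ref{ass:main}, and has size $L=O(\log(k+1))$. Moreover:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
    \item $\mc M$ has at most $64k+74$ facets;
    \item $k^\star\geq k$, and $\mc X_k$ has at least $2^k$ facets.
\end{enumerate}
Consequently, no algorithm that forms half-space representations of
$\mc X_0,\dots,\mc X_{k^\star}$ is output-polynomial on these systems.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In this example, the coupling constraint and all constraints derived from it
are redundant for $\mc M$. The inequalities that make them redundant, however,
appear only after the oscillator has turned through a fixed angle, which takes
a number of steps proportional to $k$. The loss comes from processing the
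constraints in order of depth. The next section uses a different order.

\section{Computation with a Lyapunov Certificate}
\label{sec:nearest}

\subsection{Definition and Existence}

\begin{definition}
A \emph{Lyapunov certificate} for~\eqref{eq:ldi} is a convex function
$V:\R^n\to[0,\infty)$, together with a number $\lambda\in(0,1)$, such that
$\emptyset\neq\{V=0\}\subseteq\inte(\mc X)$ and
\begin{equation}
\label{eq:decrease}
    V(x^+)\leq\lambda V(x)
    \qquad\text{for all }x\in\R^n\text{ and }x^+\in\mc F(x).
\end{equation}
\end{definition}

Suppose that $\|A_i\|\leq\lambda$ for all $i$ in some induced norm, and that
$\mc S\subseteq\inte(\mc X)$ is nonempty, compact, convex, and invariant. Then
\begin{equation}
\label{eq:dist}
    V(x):=\min_{z\in\mc S}\|x-z\|
\end{equation}
is a certificate, since $A_iz+w\in\mc S$ and
$\|(A_ix+w)-(A_iz+w)\|\leq\lambda\|x-z\|$. We call this certificate
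\emph{explicit} if the norm is $\sqrt{x^\top Px}$ or $\|Hx\|_\infty$, and
$\mc S$ is a polytope or a ball of this norm about the origin, all given by
rational data that count toward $L$. The ellipsoidal condition used in
\cite[Remark~3]{WangAxehill} to certify finite determination is of this kind.
If $\mc W=\{0\}$ and $0\in\inte(\mc X)$, any common quadratic Lyapunov function
suffices, with $\mc S=\{0\}$.

A certificate is continuous, so $\tau:=\min_{\partial\mc X}V$ is positive. The
open convex set $\{V<\tau\}$ meets $\inte(\mc X)$ and avoids $\partial\mc X$.
It is therefore contained in $\mc X$, and it is invariant
by~\eqref{eq:decrease}. Hence
\begin{equation}
\label{eq:tau}
    \{V<\tau\}\subseteq\inte(\mc M).
\end{equation}

\begin{proposition}
\label{prop:exists}
A Lyapunov certificate exists if and only if Assumption~\ref{ass:main} holds.
\end{proposition}

\begin{proof}
Under Assumption~\ref{ass:main}, choose $\lambda\in(\rho,1)$ and let
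$\|x\|_*:=\sup\lambda^{-k}\|\Psi x\|$, where the supremum is over all $k\geq0$
and all products $\Psi$ of length $k$. Then $\|A_i\|_*\leq\lambda$, and
\eqref{eq:dist} applies with $\mc S=\conv(\mc R)$.

Conversely, let $V$ be a certificate and let $\Delta>0$ be the diameter of
$\mc X$. Since $V$ is bounded on the ball of radius $2\Delta$ about the origin,
there is $k\geq1$ such that every trajectory from this ball is in
$\{V<\tau\}\subseteq\mc X$ at time $k$. Subtracting two trajectories with the
same matrices and disturbances gives $2\Delta\|\Psi\|\leq\Delta$ for every
product of length $k$. This proves uniform exponential stability. Minimality of
$\mc R$ then gives $\mc R\subseteq\{V=0\}\subseteq\inte(\mc X)$.
\end{proof}

\subsection{Recognizing Facets of the Maximal Set}
Let $G$ be a finite, possibly empty, set of nonconstant affine functions that
are nonnegative on $\mc M$. Put
\begin{equation}
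\label{eq:PQ}
    \mc P:=\mc P(G),\qquad \mc Q:=\mc F^{-1}(\mc P).
\end{equation}
Then $\mc M\subseteq\mc P$ and $\mc M\subseteq\mc Q\subseteq\mc X$, so $\mc Q$
is a polytope with nonempty interior. A facet $F$ of $\mc Q$ is called
\emph{new} if no member of $G$ vanishes identically on it. Its \emph{level} is
$\min_FV$, which is at least $\tau$ by~\eqref{eq:tau}.

\begin{theorem}
\label{thm:facet}
Let $(V,\lambda)$ be a Lyapunov certificate, and let $\mc P$ and $\mc Q$ be as
in~\eqref{eq:PQ}. If $\mc Q$ has no new facet, then $\mc P=\mc M$. Otherwise,
let $t$ be the smallest level of a new facet. Then:
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
    \item $\mc P\cap\{V\leq t\}=\mc M\cap\{V\leq t\}$, and this set is
    invariant;
    \item $\mc Q\cap\{V\leq t/\lambda\}=\mc M\cap\{V\leq t/\lambda\}$;
    \item the inequality of every facet of $\mc Q$ of level less than
    $t/\lambda$ defines a facet of $\mc M$. In particular, this holds for a new
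    facet of smallest level.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $o$ with $V(o)=0$. By~\eqref{eq:tau}, $o\in\inte(\mc M)$, so
$o\in\inte(\mc Q)$ and $g(o)>0$ for all $g\in G$. Suppose that
$x\in\mc P\setminus\mc Q$. There is $\sigma\in(0,1)$ such that
$y:=(1-\sigma)o+\sigma x\in\partial\mc Q$. Every $g\in G$ is positive at $y$,
so any facet of $\mc Q$ containing $y$ is new.

If there is no new facet, it follows that
$\mc P\subseteq\mc Q=\mc F^{-1}(\mc P)$. Then $\mc P$ is invariant and contains
$\mc M$, so it equals $\mc M$.

Otherwise, convexity gives $0<t\leq V(y)\leq\sigma V(x)$, and thus $V(x)>t$.
Consequently, $\mc Z:=\mc P\cap\{V\leq t\}$ is contained in $\mc Q$. Now let
$x\in\mc Q$ satisfy $V(x)\leq t/\lambda$. Then $x\in\mc X$, and its successors
lie in $\mc P$ by the definition of $\mc Q$ and in $\{V\leq t\}$
by~\eqref{eq:decrease}. We have shown that
\[
    \mc Z\subseteq\mc Q\cap\{V\leq t/\lambda\}\subseteq\mc F^{-1}(\mc Z).
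\]
Hence $\mc Z$ is invariant, and $\mc Z\subseteq\mc M$. The same inclusions then
give $\mc Q\cap\{V\leq t/\lambda\}\subseteq\mc F^{-1}(\mc M)=\mc M$. Since
$\mc M\subseteq\mc P\cap\mc Q$, statements (i) and (ii) follow.

Finally, let $F$ have level less than $t/\lambda$. The set
$F\cap\{V<t/\lambda\}$ is nonempty and relatively open in $F$, so it has
dimension $n-1$. It lies in $\mc M$ by (ii). The inequality of $F$ is valid on
$\mc M$ and is tight on this set, so it defines a facet of $\mc M$.
\end{proof}

\subsection{Algorithm and Complexity}
Algorithm~\ref{alg:nearest} accepts only inequalities covered by
Theorem~\ref{thm:facet}(iii). The other candidates are not propagated, although
they are examined again at the next update. In
line~\ref{line:select}, the \emph{nearest rule} accepts one $g$ with $v(g)=t$
and does not need the value of $\lambda$. The \emph{batch rule} accepts every
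$g$ with $v(g)<t/\lambda$.

\begin{algorithm}[!t]
\caption{Nearest-Facet Iteration}
\label{alg:nearest}
\begin{algorithmic}[1]
\Require $A_1,\dots,A_s$, $\mc W$, $G_0$, and a Lyapunov certificate
$(V,\lambda)$
\Ensure An irredundant representation $\mc M=\mc P(G)$
\State $G\gets\emptyset$
\Loop
    \State $\widehat G\gets
    \operatorname{reduce}(G_0\cup T_1G\cup\dots\cup T_sG)$
    \State $G_{\rm new}\gets\{g\in\widehat G: g
    \text{ is not a positive multiple of a member of }G\}$
    \If{$G_{\rm new}=\emptyset$}
        \State \Return $G$
    \EndIf
    \State $v(g)\gets\min\{V(x):x\in\mc P(\widehat G),\ g(x)=0\}$ for each
    $g\in G_{\rm new}$
    \State $t\gets\min\{v(g):g\in G_{\rm new}\}$
    \State Add to $G$ a nonempty subset of
    $\{g\in G_{\rm new}:v(g)<t/\lambda\}$ \label{line:select}
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:nearest}
Let a Lyapunov certificate be given. Then:
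\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
    \item throughout Algorithm~\ref{alg:nearest}, the members of $G$ define
    distinct facets of $\mc M$, and the algorithm returns $\mc M$ after
    $q\leq N$ updates;
    \item it holds at most $m+sN$ inequalities, and it needs $N$ evaluations of
    $\operatorname{h}(\mc W,\cdot)$, at most $(q+1)(m+sN)$ redundancy tests,
    and at most $q(m+sN)$ minimizations of $V$ over a facet;
    \item under the batch rule, one also has
    $q\leq1+\ln(\max_{\mc X}V/\tau)/\ln(1/\lambda)$;
    \item for rational data and an explicit certificate, the nearest rule is
    output-polynomial, with $n$ and $s$ part of the input. It produces its
    first $j$ facets in time polynomial in $L+j$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the members of $G$ define distinct facets of $\mc M$, as they do
initially. By~\eqref{eq:pre}, $\mc P(\widehat G)=\mc Q$. Two affine functions
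that are positive on $\inte(\mc M)$ and vanish on the same hyperplane are
positive multiples of each other. Thus $G_{\rm new}$ lists exactly the new
facets. By Theorem~\ref{thm:facet}, either the algorithm stops with
$\mc P(G)=\mc M$, or it adds at least one further facet of $\mc M$ and nothing
else. This proves (i).

Each member of $G$ belongs to $G_0\cup T_1G\cup\dots\cup T_sG$, which has at
most $m+sN$ members. One support value suffices to form $T_1g,\dots,T_sg$. This
proves (ii).

For (iii), let $\mc Q'$ be the predecessor set after a batch update. Since
$\mc M\subseteq\mc Q'\subseteq\mc Q$, Theorem~\ref{thm:facet}(ii) shows that
$\mc Q'$ and $\mc Q$ agree in the open set $\{V<t/\lambda\}$. Their facets that
meet this set therefore span the same hyperplanes, and all of these hyperplanes
are now represented in $G$. The next value of $t$, if there is one, is thus at
least $t/\lambda$. All values of $t$ lie between $\tau$ and $\max_{\mc X}V$,
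which gives the bound.

For (iv), the $j$-th accepted inequality is a propagated constraint of depth at
most $j-1$. Hence all inequalities in the $j$-th pass through the loop have
size polynomial in $L+j$. If $\mc S$ is a polytope, a new facet $F$ of smallest
level is found by minimizing $(x-z)^\top P(x-z)$ or $\|H(x-z)\|_\infty$ over
$F\times\mc S$ for each new facet. If $\mc S$ is a ball, it suffices to
minimize $x^\top Px$ or $\|Hx\|_\infty$ over $F$. These are convex quadratic or
linear programs of polynomial size.
\end{proof}

The system~\eqref{eq:example} has the certificate $V(x)=\|x\|_2$. On it,
Algorithm~\ref{alg:nearest} holds at most $128k+159$ inequalities, whereas each
of the three set iterations holds at least $2^k$.

\begin{remark}
The iterates $\mc X_k$ are not invariant for $k<k^\star$. If
Algorithm~\ref{alg:nearest} is interrupted, Theorem~\ref{thm:facet}(i) still
provides the invariant set $\mc P(G)\cap\{V\leq t\}$, which is exactly the part
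of $\mc M$ up to level $t$.
\end{remark}

The next statement is used in Section~\ref{sec:fixed}. It needs only the
existence of a certificate.

\begin{corollary}
\label{cor:order}
Under Assumption~\ref{ass:main}, the facets of $\mc M$ are defined by functions
$g_1,\dots,g_N$ such that each $g_j$ belongs to $G_0$ or equals $T_ig_l$ for
some $i$ and some $l<j$. In particular, $k^\star\leq N-1$.
\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg:nearest} with a certificate from
Proposition~\ref{prop:exists}, and number the inequalities in order of
acceptance. Each has depth at most $N-1$, so $\mc X_{N-1}\subseteq\mc M$.
\end{proof}

It follows that every iterate has at most $m\sum_{j<N}s^j$ facets. For $s=1$,
the standard iteration is therefore already output-polynomial. For $s=2$ and
bounded $m$, the growth in Theorem~\ref{thm:lower} is the worst possible, up to
the constant in the exponent.

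\subsection{Undisturbed Systems}
Without disturbances, a certificate can be obtained by the lifting used in
\cite{BlondelNesterov,ParriloJadbabaie} to approximate the joint spectral
radius. The gap between $t$ and $t/\lambda$ allows it to be minimized
inexactly.

\begin{corollary}
\label{cor:undisturbed}
Fix an even integer $d\geq2$. There is an output-polynomial algorithm, with $n$
and $s$ part of the input and no certificate supplied, for the rational systems
with $\mc W=\{0\}$, $0\in\inte(\mc X)$, and joint spectral radius less than
$s^{-1/d}$.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:undisturbed}.
\end{proof}

\section{Computation in Fixed Dimension}
\label{sec:fixed}
With disturbances, an admissible invariant set $\mc S$ can be hard to find,
especially when $\mc R$ nearly touches $\partial\mc X$. In this section, $n$ is
fixed and only Assumption~\ref{ass:main} is imposed. We first construct a test
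for membership in $\inte(\mc M)$ and then recover the facets from it.

\subsection{Relative Distance to the Constraints}
Let $f_1,\dots,f_r$ be the maps $x\mapsto A_ix+w$ with $w$ a vertex of $\mc W$,
and let $D_e$ be the linear part of $f_e$. Since $n$ is fixed, these maps can
be listed in polynomial time. Define lists of affine functions, with
repetitions, as follows: $\Gamma_0:=G_0$, and $\Gamma_j$ consists of $G_0$
together with all $g\circ f_e$ for $g\in\Gamma_{j-1}$ and $1\leq e\leq r$. Then
$|\Gamma_j|\leq m(r+1)^j$. Put
\[
    \mc U_j:=\{x\in\R^n:g(x)>0\text{ for all }g\in\Gamma_j\}.
\]
For $j\geq1$, we have
\begin{equation}
\label{eq:Urec}
    x\in\mc U_j\iff x\in\mc U_0\text{ and }f_e(x)\in\mc U_{j-1}
    \text{ for all }e.
\end{equation}
Each member of $\Gamma_j$ is nonnegative on $\mc M$ and positive on $\mc R$, so
it is positive on $\inte(\mc M)$. Also, $\Gamma_j$ contains all propagated
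constraints of depth at most $j$. Hence
$\inte(\mc M)\subseteq\mc U_j\subseteq\inte(\mc X_j)$, and
Corollary~\ref{cor:order} gives
\begin{equation}
\label{eq:UM}
    \mc U_j=\inte(\mc M)\qquad\text{for all }j\geq N-1.
\end{equation}
By~\eqref{eq:Urec} and~\eqref{eq:UM}, every $f_e$ maps $\inte(\mc M)$ into
itself.

Fix a horizon $k\geq1$. Let $\theta:=1/(2k)$ and $\kappa:=1/(1-\theta)$, so
that $\kappa^k\leq2$ by Bernoulli's inequality. Let $p$ be the least even
integer with $2^p\geq m(r+1)^k$. For $j\leq k$ and $x\in\mc U_j$, define
\[
    \Phi_{j,x}(u):=\sum_{g\in\Gamma_j}
    \left(\frac{g(x+u)-g(x)}{g(x)}\right)^{p}.
\]
This sum can have exponentially many terms. As a function of $u$, however, it
is a form of degree $p$, so it has at most $(p+1)^n$ coefficients. For
$j\geq1$, it satisfies
\begin{equation}
\label{eq:Phirec}
    \Phi_{j,x}(u)=\Phi_{0,x}(u)+\sum_{e=1}^r\Phi_{j-1,f_e(x)}(D_eu).
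\end{equation}
Two nonnegative forms are said to agree \emph{within a factor} $K$ if each is
at most $K$ times the other at every point.

\begin{proposition}
\label{prop:local}
Let $0\leq j\leq k$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
    \item If $y\in\mc U_j$ and $\Phi_{j,y}(x-y)\leq\theta^p$, then
    $x\in\mc U_j$, and $\Phi_{j,x}$ and $\Phi_{j,y}$ agree within a factor
    $\kappa^p$.
    \item If $y\in\inte(\mc M)$ and $y\pm u\in\mc M$, then
    $\Phi_{j,y}(u)\leq2^p$.
\end{enumerate}
\end{proposition}

\begin{proof}
In (i), each term of $\Phi_{j,y}(x-y)$ is at most $\theta^p$. Hence
$\kappa^{-1}\leq g(x)/g(y)\leq1+\theta\leq\kappa$ for all $g\in\Gamma_j$. The
numerator $g(x+u)-g(x)$ does not depend on $x$, so both claims follow. In (ii),
$g(y\pm u)\geq0$ gives $|g(y+u)-g(y)|\leq g(y)$. Each of the at most $2^p$
terms is therefore at most one.
\end{proof}

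\subsection{Membership Test and Reconstruction}
Algorithm~\ref{alg:visit} explores the trajectories from $x$ depth first. For
each remaining horizon $j$, it keeps a table $\mc T_j$ of states known to lie
in $\mc U_j$, each with an approximation of its form. A state close to a stored
state is not explored further. The algorithm never uses $\mc M$, but the facets
of $\mc M$ limit the size of the tables.

\begin{algorithm}[!t]
\caption{Membership Test}
\label{alg:visit}
\begin{algorithmic}[1]
\Require The system~\eqref{eq:ldi}, a horizon $k\geq1$, and a state $x$
\Function{Visit}{$j,z$}
    \If{$z\notin\mc U_0$}
        \State Stop the entire algorithm and reject
    \ElsIf{some $(y,\varphi)\in\mc T_j$ satisfies
    $\varphi(z-y)\leq(\theta/2)^p$}
        \State \Return $\varphi$
    \EndIf
    \State $\varphi\gets\Phi_{0,z}$
    \If{$j\geq1$}
        \State $\varphi\gets\varphi+\sum_{e=1}^r
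        \textsc{Visit}(j-1,f_e(z))\circ D_e$
        \Comment{calls made one after another}
    \EndIf
    \State Add $(z,\varphi)$ to $\mc T_j$ and \Return $\varphi$
\EndFunction
\State $\mc T_0,\dots,\mc T_k\gets\emptyset$
\State Call $\textsc{Visit}(k,x)$ and accept if it returns
\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{prop:membership}
Let $n$ be fixed, and let Assumption~\ref{ass:main} hold. If
Algorithm~\ref{alg:visit} accepts, then $x\in\mc U_k$. If the data and
$x\in\inte(\mc M)$ are rational, then it accepts in time polynomial in $L$,
$N$, $k$, and the size of $x$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:membership}.
\end{proof}

No time bound is claimed for $x\notin\inte(\mc M)$. None is needed, since a run
that lasts too long shows that $x\notin\inte(\mc M)$.

\begin{theorem}
\label{thm:fixed}
For every fixed $n$, there is an output-polynomial algorithm for the rational
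systems~\eqref{eq:ldi} in $\R^n$ that satisfy Assumption~\ref{ass:main}. Its
only inputs are $A_1,\dots,A_s$, $\mc W$, and $\mc X$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:fixed}.
\end{proof}

\begin{remark}
The time bound does not involve $c$, $\rho$, or the distance from $\mc R$ to
$\partial\mc X$. Its degree grows with $n$, so Theorem~\ref{thm:fixed} is
mainly a statement about complexity. Assumption~\ref{ass:main} is a hypothesis
on the input, and the algorithm does not decide whether it holds.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
For stable inclusions with polytopic data and a positive containment margin,
the classical set iterations can take exponentially longer than is needed to
write down the maximal invariant set. This loss can be avoided when an explicit
Lyapunov certificate is available (Theorem~\ref{thm:nearest}) and when the
dimension is fixed (Theorem~\ref{thm:fixed}). In the first case, it is enough
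to accept the propagated constraints in order of Lyapunov level.

It remains open whether Assumption~\ref{ass:main} alone permits an
output-polynomial algorithm when the dimension is part of the input. The
results here also concern exact arithmetic only. The floating-point performance
of Algorithm~\ref{alg:nearest} has not been tested.

\section*{Appendix}
\renewcommand\thesubsection{\Alph{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
Identify $\R^5$ with $\mathbb C\times\R^3$. Let $\alpha:=\arctan\epsilon$, so
that $0.99\epsilon\leq\alpha\leq\epsilon\leq0.05$. The matrix $C$ is
multiplication by $\zeta:=e^{\ii\alpha}\cos\alpha$. Each $E_b$ has Frobenius
norm less than one and induced $1$-norm at most $7/8$. Thus $\|A_i\|_2<1$ and
$\mc R=\{0\}\subseteq\inte(\mc X)$. The bound on $L$ is immediate.

With $\mu(t):=(1,t,t^2)^\top$, one has $E_b\mu(t)=\frac12\mu((t+b)/2)$. Write
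every constraint as $y^\top x\leq1$, so that $T_i$ acts by
$y\mapsto A_i^\top y$. Put $z:=\frac35(1+\ii)$. The normals of depth $j$ are of
three types:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
    \item $(\ii^l\zeta^j,0)$ for $0\leq l\leq3$;
    \item vectors $(0,\eta)$ with $\|\eta\|_1\leq1$, which for $j=0$ are the
    six signed coordinate vectors;
    \item $\bigl(z\zeta^j,\frac1{10}2^{-j}\mu(l2^{-j})\bigr)$ for
    $0\leq l<2^j$.
\end{enumerate}
The second component in (c) has $1$-norm at most $1/10$, since this holds for
$j=0$ and $\|E_b\|_1\leq1$.

\emph{Proof of (i).} Let $J:=\lceil\pi/(2\alpha)\rceil$ and
\[
    \mc Z:=\conv\{\ii^l\zeta^j:0\leq l\leq3,\ 0\leq j<J\}.
\]
The triangle $\Delta:=\conv\{0,1,\zeta\}$ has a right angle at $\zeta$. It
therefore contains every point of modulus at most $\cos\alpha$ with argument in
$[0,\alpha]$. Since $J\alpha\in[\pi/2,\pi/2+\alpha)$, it follows that
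$\zeta^J\in\ii\Delta\subseteq\mc Z$. Hence $\zeta\mc Z\subseteq\mc Z$. The
triangles $\ii^l\zeta^j\Delta$ with $j<J$ lie in $\mc Z$ and cover the disc
about the origin of radius
\[
    \cos^J\alpha\geq1-J\alpha^2/2\geq1-(\pi/2+\alpha)\alpha/2\geq0.95.
\]
As $|z|<0.85<0.9\cdot0.95$, we have $z\zeta^j\in0.9\,\mc Z$ for all $j$.

Let $\mathbb B_1$ be the unit ball of the $1$-norm in $\R^3$. Every normal of
type (c) lies in $0.9(\mc Z\times\{0\})+0.1(\{0\}\times\mathbb B_1)$. Thus all
normals, of every depth, lie in the convex hull of $\mc Z\times\{0\}$ and
$\{0\}\times\mathbb B_1$. This hull is generated by $4J+6$ of the normals,
which therefore define $\mc M$. Since $J\leq16(k+1)+1$, we obtain
$N\leq64k+74$.

\emph{Proof of (ii).} Let $\mc K$ be the convex hull of the normals of depth at
most $k$. It has the origin in its interior, and $\mc X_k$ is its polar. The
facets of $\mc X_k$ therefore correspond to the vertices of $\mc K$. Put
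$\beta:=(k+1)\alpha\leq0.1$ and consider the linear functional
\[
    \ell(\xi,\eta):=\operatorname{Re}\bigl(e^{-\ii(\pi/4+\beta)}\xi\bigr).
\]
It vanishes on type (b). For type (a) with $j\leq k$, the argument of
$\ii^l\zeta^j$ differs from $\pi/4+\beta$ by at least $\pi/4-\beta$ modulo
$2\pi$. Hence $\ell\leq\cos(\pi/4-\beta)\leq1.1/\sqrt2$ on these normals. On
type (c) of depth $j$, it takes the value
$a_j:=|z|\cos^j\alpha\,\cos(\beta-j\alpha)$. For $j<k$,
\[
    a_{j+1}-a_j=|z|\cos^j\alpha\,\sin\alpha\,\sin(\beta-(j+1)\alpha)>0.
\]
Since $k+1\leq J$ and $|z|=1.2/\sqrt2$, we also have
$a_k=|z|\cos^{k+1}\alpha\geq1.14/\sqrt2$.

The face of $\mc K$ on which $\ell$ is maximal is thus the convex hull of the
$2^k$ normals of type (c) and depth $k$. They are distinct points of a
parabola, so each is a vertex of this face and hence of $\mc K$. Finally,
$\ell<a_k$ on all normals of smaller depth. Therefore $\mc X_k\neq\mc X_{k-1}$,
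and $k^\star\geq k$.
\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:undisturbed}}
\label{app:undisturbed}
By hypothesis, the stability constants can be chosen with $s\rho^d<1$. On the
space of forms of degree $d$, which has dimension at most $n^d$, define
$(\mc L\varphi)(x):=\sum_i\varphi(A_ix)$. In the supremum norm over the unit
ball, $\|\mc L^k\|\leq c^d(s\rho^d)^k$. Let $\varphi_0(x):=\sum_lx_l^d$ and
\[
    V:=(I-\mc L)^{-1}\varphi_0=\sum_{k\geq0}\mc L^k\varphi_0 .
\]
The form $V$ is obtained in polynomial time by solving a linear system. The
series shows that it is convex and that $V\geq\varphi_0$, so $\{V=0\}=\{0\}$.
Let $\Lambda\geq1$ be the sum of the absolute values of its coefficients. Then
$V\leq\Lambda\varphi_0$, and
\[
    V(A_ix)\leq(\mc LV)(x)=V(x)-\varphi_0(x)\leq\lambda V(x),
    \qquad\lambda:=1-\frac1{2\Lambda}.
\]
Thus $(V,\lambda)$ is a certificate. Let $\delta>0$ be the minimum of
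$b/\|a\|_1$ over the constraints $a^\top x\leq b$ in $G_0$. Then
$\|x\|_\infty\geq\delta$ on $\partial\mc X$, so $\tau\geq\delta^d$.

In Algorithm~\ref{alg:nearest}, compute each $v(g)$ with absolute error less
than $(1-\lambda)\delta^d/2$, a rational number of size polynomial in $L$. This
amounts to minimizing a convex polynomial over a rational polytope to
polynomially many bits, which the ellipsoid method does in polynomial time
\cite[Section~4.3]{GLS}. Accept a candidate with the smallest computed value.
Since $t\geq\delta^d$, its true level is less than
$t+(1-\lambda)t\leq t/\lambda$. This is a valid choice in
line~\ref{line:select}, so Theorem~\ref{thm:nearest}(i) and (ii) apply. The
sizes of the inequalities are bounded as in the proof of
Theorem~\ref{thm:nearest}(iv).
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:membership}}
\label{app:membership}
\emph{Correctness.} We prove the following claim by induction on the order in
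which calls finish. If $\textsc{Visit}(j,z)$ returns $\varphi$, then
$z\in\mc U_j$, and $\varphi$ agrees with $\Phi_{j,z}$ within a factor
$\kappa^{(j+1)p}$. If the call stores $(z,\varphi)$, the factor can be taken to
be $\kappa^{jp}$.

Consider first a call that stores its result. For $j=0$, the claim is
immediate. For $j\geq1$, the induction hypothesis gives
$f_e(z)\in\mc U_{j-1}$ for all $e$, and each returned form agrees with
$\Phi_{j-1,f_e(z)}$ within a factor $\kappa^{jp}$. The claim follows
from~\eqref{eq:Urec} and~\eqref{eq:Phirec}.

Consider next a call that reuses $(y,\varphi)\in\mc T_j$. Since
$\kappa^j\leq2$, we have
\[
    \Phi_{j,y}(z-y)\leq\kappa^{jp}\varphi(z-y)\leq\theta^p,
\]
and Proposition~\ref{prop:local}(i) gives the claim. In particular, acceptance
implies $x\in\mc U_k$.

\emph{Number of calls.} Let $x\in\inte(\mc M)$ be rational. In the rest of the
proof, ``polynomial'' means polynomial in $L$, $N$, $k$, and the size of $x$.
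Every visited state lies in $\inte(\mc M)$, so the algorithm does not reject.
Every visited state is the image of $x$ under at most $k$ of the maps $f_e$, so
it has polynomial size. The functions $g_1,\dots,g_N$ of
Corollary~\ref{cor:order} have depth less than $N$, so they too have polynomial
size. Their values at visited states are therefore positive rational numbers of
polynomial size. Thus there is a polynomially bounded $B\geq1$ with
\[
    2^{-B}\leq g_l(z)\leq2^B
    \qquad\text{for all $l$ and all visited states $z$.}
\]

Put $\omega:=1+\theta/8$. Consider the hyperplanes $\{g_l=\omega^h\}$, where
$1\leq l\leq N$ and $h$ is an integer with $2^{-B}\leq\omega^h\leq2^B$. There
are $O(NkB)$ of them. Since $n$ is fixed, their arrangement has $O((NkB)^n)$
relatively open faces of all dimensions \cite[Section~6.1]{Matousek}. If two
visited states $y$ and $z$ lie in the same face, then
$\lfloor\log_\omega g_l(y)\rfloor=\lfloor\log_\omega g_l(z)\rfloor$ for every
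$l$. Hence
\[
    |g_l(z)-g_l(y)|\leq\tfrac\theta8\,g_l(y),\qquad l=1,\dots,N,
\]
which means that $y\pm(8/\theta)(z-y)\in\mc M$. By
Proposition~\ref{prop:local}(ii), $\Phi_{j,y}(z-y)\leq(\theta/4)^p$. If
$(y,\varphi)\in\mc T_j$, the claim above then gives
$\varphi(z-y)\leq(\theta/2)^p$, so a later call $\textsc{Visit}(j,z)$ stores
nothing.

Calls with the same $j$ are never nested. Each table therefore contains at most
one state from each face. Only calls that store a state make further calls, so
the total number of calls is $O(rk(NkB)^n)$.

\emph{Cost of a call.} The degree $p$ is polynomial, and so is the number of
coefficients of a form. It remains to bound their sizes. Unwinding the
recursion expresses every computed form as a sum of at most $m(r+1)^k$ terms
\[
    \bigl(a^\top D_{e_1}\cdots D_{e_h}u/g(y)\bigr)^p,\qquad 0\leq h\leq k,
\]
where $g(x)=b-a^\top x$ belongs to $G_0$ and $y$ is a state stored during the
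run. Each term has coefficients of polynomial size. Let $Q_1$ be the product of
all denominators in the input. Let $Q_2$ be the product of the numerators of
the polynomially many values $g(y)$. Then $(Q_1^{k+1}Q_2)^p$ is a common
denominator of polynomial size for all the terms. Hence the sums have
coefficients of polynomial size as well. For fixed $n$, adding such forms,
evaluating them, and composing them with a linear map take polynomial time.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}
Suppose first that an integer $k\geq N$ is given. We compute $\mc M$ in time
polynomial in $L+k$.

\emph{Step 1: membership.} Run Algorithm~\ref{alg:visit} with horizon $k$, and
reject if it exceeds the time bound of Proposition~\ref{prop:membership} with
$N$ replaced by $k$. By that proposition and~\eqref{eq:UM}, this decides in
polynomial time whether a rational point lies in $\inte(\mc M)$.

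\emph{Step 2: evaluation of the gauge.} Let $o$ be the unique fixed point of
$f_1$, found by solving a linear system. The iterates under $f_1$ of any point
of $\mc R$ converge to $o$, so $o\in\mc R\subseteq\inte(\mc M)$. For the
functions of Corollary~\ref{cor:order}, write
$g_l(o+u)/g_l(o)=1-y_l^\top u$. The vectors $y_1,\dots,y_N$ are distinct, and
their sizes are bounded by a known polynomial in $L+k$. Let
\[
    \psi(u):=\max_l y_l^\top u,
\]
which is nonnegative because $\mc M$ is bounded. For $\xi>0$, one has
$\psi(u)<\xi$ if and only if $o+u/\xi\in\inte(\mc M)$. For rational $u$, the
value $\psi(u)$ is rational, with a known polynomial bound on its size.
Bisection using Step~1, followed by continued-fraction rounding
\cite[Section~5.1]{GLS}, therefore finds it exactly in polynomial time.

\emph{Step 3: finding a facet.} Given a rational $u$, we find $y_l$ with
$y_l^\top u=\psi(u)$. Let $u_\delta:=u+(\delta,\delta^2,\dots,\delta^n)^\top$.
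For $l\neq l'$, the expression $(y_l-y_{l'})^\top u_\delta$ is a nonzero
polynomial in $\delta$. Its nonzero coefficients have moduli in
$[2^{-B},2^B]$, for a known and polynomially bounded integer $B\geq1$. Take
$\delta:=2^{-2B-2}$. The polynomial then has the sign of its lowest nonzero
coefficient, and its modulus is at least $2^{-B-1}\delta^n$.

Thus the maximizer $y_l$ at $u_\delta$ is unique and is also a maximizer at
$u$. It remains a maximizer at $u_\delta+\delta^{n+1}\mathbf e_i$ for each
coordinate vector $\mathbf e_i$, because
$2^B\delta^{n+1}<2^{-B-1}\delta^n$. Its $i$-th coordinate is therefore
\[
    \delta^{-n-1}\bigl(\psi(u_\delta+\delta^{n+1}\mathbf e_i)
    -\psi(u_\delta)\bigr),
\]
which Step~2 computes.

\emph{Step 4: finding all facets.} Start with $G:=G_0$. List the vertices of
$\mc P(G)$, which takes polynomial time for fixed $n$. If some vertex $v$ has
$\psi(v-o)>1$, apply Step~3 to $u=v-o$, add $1-y_l^\top(x-o)$ to $G$, and
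repeat. The added inequality defines a facet of $\mc M$ and is violated by $v$,
so no facet is added twice. After at most $N$ additions, all vertices lie in
$\mc M$, and $\mc P(G)=\mc M$. Replace $G$ by $\operatorname{reduce}(G)$.

\emph{Step 5: unknown $N$.} Run Steps~1--4 for $k=1,2,4,\dots$. Abandon a run
if it exceeds the polynomial time bound that would hold if $k\geq N$. A run
with $k<N$ may fail or give a wrong result, so accept its output $G$ only if:
\begin{enumerate}
\renewcommand{\labelenumi}{(\alph{enumi})}
    \item $G$ can be ordered so that each member is a positive multiple either
    of a member of $G_0$ or of $T_ig$ for some $i$ and some earlier member $g$;
    \item $\mc P(G)\subseteq\mc F^{-1}(\mc P(G))$.
\end{enumerate}
Condition (a) is checked by a graph search on $G$, and condition (b) by linear
programming using~\eqref{eq:pre}. Since each $T_i$ is positively homogeneous,
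(a) implies $\mc M\subseteq\mc P(G)$. Condition (b) gives the reverse
inclusion. Hence an accepted $G$ represents $\mc M$, and the algorithm returns
$\operatorname{reduce}(G)$.

By Corollary~\ref{cor:order}, every irredundant representation of $\mc M$
passes both tests. The algorithm therefore stops no later than the first power
of two with $k\geq N$. This value is less than $2N$, so the total time is
polynomial in $L+N$.
\hfill$\square$

\end{document}
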